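# When Every Equilibrium of the Parimutuel Call Auction Aggregates Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether the state prices of a parimutuel call auction are good forecasts when the bidders are strategic and privately informed. Each of $n$ traders submits, once, a bounded quantity of limit orders on sets of states. The organizer clears them with the convex program of Peters, So and Ye, using positive starting orders and pro rata fills. The traders share a prior, care only about their trading profits, and have bounded risk aversion.

We give guarantees that hold in *every* Bayes–Nash equilibrium. With the states and starting orders fixed and tick size $\tau$, the Brier score of the prices is at most that of any average of bounded individual reports plus $O(n^{-1/2}+\tau)$, however the signals are correlated. If some bidding rule reveals the traders' pooled information and withstands a small fraction of extra orders, then all equilibria reveal it as $n\to\infty$ and $\tau\to0$. For finite models with conditionally i.i.d. signals we obtain an exact dichotomy. Either every equilibrium has pricing error $O(n^{-1/2}+\tau)$, or the error is bounded away from zero under all strategies, in equilibrium or not. A linear program decides which case holds. No monotonicity of signals or symmetry of strategies is assumed. Equilibria exist whenever the sets of signals and limit prices are finite.

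**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Contingent Claim Markets, Call Auctions, Information Aggregation, Bayes–Nash Equilibrium, Prediction Markets

## 1. INTRODUCTION

### 1.1 Background

A contingent claim market produces a forecast as well as an allocation. Its state prices are non-negative and sum to one, and they are routinely read as probabilities and compared with opinion polls [4]. This reading presumes that self-interested bidding moves the traders' private information into the prices.

In a call auction there are reasons for doubt. Traders bid only once, so they cannot learn from earlier prices. They know that their orders move the price, and that a limit order tends to be filled when the others have bad news. Moreover, traders with a common prior gain nothing as a group by betting against each other, so an exactly self-funding market may attract no orders [14].

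The parimutuel call auction has a feature that bears on the last difficulty. In order to make the state prices unique, its organizer places a small *starting order* on each state. We will see that this device does much more. It limits what the traders can earn in total, and it guarantees a counterparty to every small order. Together, these two properties constrain the prices in every equilibrium.

### 1.2 Previous Work

Lange and Economides [11] introduced the limit order parimutuel auction. Peters, So and Ye [18] showed that its prices are the multipliers of a convex program, the Convex Parimutuel Call Auction Mechanism (CPCAM). Their paper ends by asking whether these prices aggregate information well enough to serve as predictions. Agrawal et al. [1] later obtained myopic truthfulness for a sequential variant with a different payment rule, which leaves that question open.

The theory of one-shot markets mostly treats one asset and a selected equilibrium. Pesendorfer and Swinkels [17] prove aggregation for the symmetric equilibrium of a large auction with monotone likelihood ratios. Reny and Perry [19] show that a large double auction with affiliated signals has an almost revealing equilibrium. Lambert, Ostrovsky and Panov [9] allow general correlations, for Gaussian signals and linear equilibria. For traditional parimutuel betting, Ottaviani and Sørensen [16] show that equilibrium odds can differ systematically from posterior probabilities.

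The work closest to ours is that of Siga and Mihm [21]. For one asset and a continuum of traders, they drop monotonicity and characterize, through a *betweenness property*, when equilibrium prices can aggregate information. In common-interest elections, feasibility of aggregation is known to imply that *some* equilibrium achieves it [3, 13]. Ostrovsky [15] obtains aggregation in *all* equilibria for separable securities, in markets with infinitely many rounds of trade. We know of no earlier characterization that covers all equilibria of a single round of bidding on many claims.

Our method is related to price of anarchy arguments. We sum the gains from small unilateral deviations, as in the local smoothness technique of Roughgarden and Schoppmann [20]; see Feldman et al. [6] for welfare in large auctions. Lemma 1(b) is a sensitivity bound in the spirit of Cook et al. [5].

### 1.3 Our Contribution

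We analyze the CPCAM with its usual uniform prices and with pro rata fills. Traders have a common prior, bounded risk aversion and a bound on total order quantity. We prove the following.

- In every equilibrium, for every joint distribution of signals, no profile of price-taking strategies earns more than $\eta$ per trader in expectation. For fixed states and starting orders, $\eta=O(n^{-1/2})$ (Theorem 1).
- Up to $O(\eta+\tau)$, the equilibrium Brier score is no worse than that of any poll averaging bounded reports (Theorem 2).
- If some bidding rule is asymptotically accurate and withstands a small fraction of extra orders, then every equilibrium is accurate as $\eta,\tau\to0$ (Theorem 3).
- For finite models with conditionally i.i.d. signals, the robustness proviso can be dropped. Either all equilibria have error $O(\eta+\tau)$, or no strategies can make the error small (Theorem 4).

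The quantity $\eta$ still tends to zero if the starting orders shrink proportionally and more slowly than $1/n$, so the organizer's worst-case loss can vanish. With fixed starting orders, it also tends to zero in the presence of $o(n)$ units of arbitrary outside orders.

Section 2 describes the auction and the game. Section 3 contains the main results, Section 4 applies them, and Section 5 discusses their limits.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $o=(A_o,\pi_o)$ | Order type: a set of states and a limit price |
| $b_j$, $q$ | Book of trader $j$, aggregate book |
| $p$, $\rho_o$ | State prices, filled fraction of type $o$ |
| $\theta$ | Starting orders |
| $\sigma_j$, $r$ | Signal of trader $j$, target forecast |
| $\tau$, $m$, $R$ | Tick size, outside quantity, bound on risk aversion |

## 2. MODELS

There are $S\ge2$ states. Let $\Delta$ be the probability simplex, $e$ the all-ones vector, $1_A$ the indicator vector of a set $A$, and $1_i=1_{\{i\}}$. Write $v(A)=\sum_{i\in A}v_i$ and $\|v\|=\max_A|v(A)|$. If $e^Tv=0$, then $\|v\|=\frac12\sum_i|v_i|$.

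### The Call Auction

An order type $o$ consists of a nonempty proper set of states $A_o$ and a limit price $\pi_o\in[0,1]$. We put $a_o=1_{A_o}$, and call an order with limit price 1 a *market order*. A *book* $b$ assigns quantities $b_o\ge0$ to finitely many types. Its size is $|b|=\sum_ob_o$, and $|b-b'|=\sum_o|b_o-b'_o|$.

The organizer chooses starting orders $\theta_1,\dots,\theta_S>0$. Let $\Theta=\sum_i\theta_i$ and $\theta_0=\min\{1,\theta_1,\dots,\theta_S\}$. Given the sum $q$ of the submitted books, she solves

$$
\begin{array}{ll}
\text{maximize}&\sum_o\pi_ox_o-M+\sum_i\theta_i\log s_i\\
\text{subject to}&\sum_ox_oa_o+s=Me,\qquad 0\le x\le q.
\end{array}\tag{1}
$$

The optimal fills need not be unique. We use the *pro rata rule*, which selects the optimal $x$ minimizing $\sum_{o:q_o>0}x_o^2/q_o$. Every order of type $o$ is then filled in the fraction $\rho_o=x_o/q_o$.

By [18], the vector $p$ of multipliers of the equality constraints is unique, strictly positive and in $\Delta$. With $\theta/p=(\theta_i/p_i)_i$, it satisfies

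$$\sum_oq_o\rho_oa_o+\theta/p=Me,\tag{2}$$

$$\rho_o=1\ \text{ if }\pi_o>p(A_o),\qquad \rho_o=0\ \text{ if }\pi_o<p(A_o).\tag{3}$$

We call fractions $\rho_o\in[0,1]$ satisfying (3) *consistent with* $p$. A participant with book $b$ receives the claims $X=\sum_ob_o\rho_oa_o$ and pays $p^TX$. If state $\omega$ occurs, his profit is $X^T(1_\omega-p)\in[-|b|,|b|]$. By (2), every $y\in\Delta$ satisfies

$$\Big(\sum_oq_o\rho_oa_o\Big)^T(y-p)=\Theta-\sum_i\frac{\theta_iy_i}{p_i}\le\Theta.\tag{4}$$

In particular, the organizer never loses more than $\Theta$.

For $p,y\in\Delta$, define

$$\phi_b(p)=\sum_ob_o\,(\pi_o-p(A_o))_+,\qquad \Pi(b;p,y)=\min_\rho\Big(\sum_ob_o\rho_oa_o\Big)^T(y-p),$$

where the minimum is over fractions consistent with $p$. The function $\phi_b$ is convex, piecewise linear and $|b|$-Lipschitz. The number $\Pi(b;p,y)$ is the expected profit of a price taker, with the least favorable fills, when the state has distribution $y$. Consistency gives $(\pi_o-p(A_o))_+=\rho_o(\pi_o-p(A_o))$, while $(\pi_o-y(A_o))_+\ge\rho_o(\pi_o-y(A_o))$. Hence

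$$\Pi(b;p,y)\ge\phi_b(p)-\phi_b(y).\tag{5}$$

### The Bidding Game

Nature draws signals $\sigma_1,\dots,\sigma_n$, a vector $r\in\Delta$ and an outside book $b_0$ with $|b_0|\le m$. Their joint distribution is arbitrary and known to the traders. Conditional on all of them, the state $\omega$ has distribution $r$. The outside book represents noise or manipulation and may be empty. When it is empty, one may take $r=E[1_\omega\mid\sigma_1,\dots,\sigma_n]$, the pooled posterior. The organizer needs no knowledge of the distribution.

Trader $j$ observes $\sigma_j$ and submits a book $b_j$ of size at most 1, which fixes the unit of quantity. His limit prices must lie in a set $T$. Either $T=\{0,\tau,2\tau,\dots,1\}$, or $T=[0,1]$ and $\tau=0$. We call such books *admissible*. Strategies are measurable and may use independent private randomization. The organizer clears $q=b_0+b_1+\dots+b_n$.

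Trader $j$ maximizes $E\,u_j(V_j)$, where $V_j$ is his profit. The function $u_j$ is concave and nondecreasing on $[-1,1]$, with $u_j(0)=0$, $u_j'(0)=1$ and an $R$-Lipschitz derivative. Risk neutrality is the case $R=0$. An *equilibrium* is any Bayes–Nash equilibrium, possibly mixed and asymmetric.

## 3. EQUILIBRIUM STATE PRICES

When the starting orders are small, a single trader can move the prices a long way, however large $n$ is. We therefore cannot assume that traders are price takers. We begin by measuring how the outcome responds to a change in the book.

**LEMMA 1.** *There is a constant $K\ge1$, depending only on $S$, such that the outcomes $(p,\rho)$ and $(p',\rho')$ of any two aggregate books $q$ and $q'$ satisfy*

*(a) $4\theta_0\|p'-p\|\le|q'-q|$;*

*(b) $\sum_{o:\,q_o,q'_o>0}q_o|\rho'_o-\rho_o|\le K|q'-q|$.*

PROOF. Let $v=p'-p$. By (2), the Cauchy–Schwarz inequality and $\sum_ip_ip'_i\le1$,

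$$\Big(\sum_o(q'_o\rho'_o-q_o\rho_o)a_o\Big)^Tv=\sum_i\frac{\theta_iv_i^2}{p_ip'_i}\ge4\theta_0\|v\|^2.\tag{6}$$

By (3), every type present in both books satisfies

$$(\rho'_o-\rho_o)\,v(A_o)\le0.\tag{7}$$

Thus the common part $\min(q,q')$ of the two books contributes a non-positive amount to the left side of (6). The rest contributes at most $|q'-q|\,\|v\|$. This proves (a).

For (b), subtract $\epsilon J(x)$ from the objective of (1), where $J(x)=\frac12\sum_ox_o^2/q_o$. After $M$ and $s$ are eliminated, the original objective is a continuous concave function $F(x)$ on a box. If $x^\epsilon$ maximizes $F-\epsilon J$ and $x^*$ is the pro rata solution, then $J(x^\epsilon)\le J(x^*)$ and $F(x^\epsilon)\ge F(x^*)-\epsilon J(x^*)$. Hence $x^\epsilon\to x^*$ as $\epsilon\searrow0$. It therefore suffices to prove (b) for the perturbed programs of $q$ and $q'$, for which we reuse the notation.

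Their optimality conditions are (2) together with

$$\rho_o=\min\{1,(\pi_o-p(A_o))_+/\epsilon\}.$$

We use this formula to define $\rho_o$, and likewise $\rho'_o$, for all types. For each set $A$, let

$$d_A=\sum_{o:A_o=A}q_o(\rho'_o-\rho_o),$$

with the extra term $\theta_i/p'_i-\theta_i/p_i$ when $A=\{i\}$. Every nonzero term of $d_A$ has sign strictly opposite to that of $v(A)$. Subtracting the two instances of (2) gives

$$\sum_Ad_A1_A+\sum_o(q'_o-q_o)\rho'_oa_o=(M'-M)e.\tag{8}$$

Vectors orthogonal to $e$ have only finitely many sign patterns $(\operatorname{sgn}v(A))_A$. For each pattern, fix a representative $w$ with $e^Tw=0$, scaled so that every nonzero $|w(A)|$ is at least 1. Let $K$ be the largest norm of a representative. Multiplying (8) by the representative of the pattern of $v$ yields

$$\sum_oq_o|\rho'_o-\rho_o|\le\sum_A|d_A|\le-\sum_Ad_Aw(A)=\sum_o(q'_o-q_o)\rho'_ow(A_o)\le K|q'-q|.\qquad\square$$

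**PROPOSITION 1.** *If $T$ and the signal sets are finite, then an equilibrium exists.*

PROOF. Each trader's pure strategies form a compact subset of a Euclidean space. By Lemma 1, the prices and each trader's claims are Lipschitz functions of the books, so expected utilities are continuous. A game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed equilibrium [8]. $\square$

A deviating trader may change the fills of his own orders considerably. The next lemma shows that this cannot happen to many traders at once, even when each one deviates in a different direction.

**LEMMA 2.** *Let $\sum_{j=1}^nb_j\le q$. For each $j$, let $q^j$ be an aggregate book that contains every type present in $q$ and satisfies $|q^j-q|\le\gamma$. If $\rho$ and $\rho^j$ are the fractions for $q$ and $q^j$, then*

$$\sum_{j=1}^n\sum_ob_{j,o}|\rho^j_o-\rho_o|\le2^{S+1}K\gamma.$$

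PROOF. Fix $A$, and list the types in $q$ with $A_o=A$ by decreasing limit price. By (3), the restriction of each $\rho^j$ to this list has the form $(1,\dots,1,*,0,\dots,0)$. Such vectors are totally ordered coordinatewise. Let $\rho^k$ give the largest restriction and $\rho^l$ the smallest. For every $j$ and every type on the list,

$$|\rho^j_o-\rho_o|\le|\rho^k_o-\rho_o|+|\rho^l_o-\rho_o|.$$

Multiply by $b_{j,o}$ and sum over $j$ and the list. By Lemma 1(b), the result is at most $2K\gamma$. There are fewer than $2^S$ sets $A$. $\square$

Now set $L=2^{S+2}K$ and

$$\eta=2(1+R)\sqrt{\frac{\Theta+m+L}{n\,\theta_0}}.$$

**THEOREM 1.** *Let $p$ be the price vector of any equilibrium. For any admissible books $g_j=g_j(\sigma_j)$,*

$$\frac1n\sum_{j=1}^nE\,\Pi(g_j;p,r)\le\eta.$$

PROOF. By (4), and because the outside book loses at most $m$, we have $\sum_jV_j\le\Theta+m$. Since a trader can abstain, $E\,u_j(V_j)\ge0$.

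*Step 1: the deviation.* Fix $t\in(0,1]$ and $\alpha\in(0,1)$. Let trader $j$ alone replace his realized book $b_j$ by the admissible book $(1-\alpha)b_j+\alpha tg_j$. Let $(p^j,\rho^j)$ be the new outcome and $V'_j$ his new profit. The aggregate book moves by at most $2\alpha$ and loses no type. Put $v=p^j-p$ and

$$X=\sum_ob_{j,o}\rho_oa_o,\quad Y=\sum_ob_{j,o}\rho^j_oa_o,\quad D=\sum_og_{j,o}\rho^j_oa_o,\quad W_j=\sum_ob_{j,o}|\rho^j_o-\rho_o|.$$

Lemma 2 gives $\sum_jW_j\le\alpha L$ in every realization.

The total claims issued change by

$$\sum_o(q_o-\alpha b_{j,o})(\rho^j_o-\rho_o)a_o+\alpha(tD-X).$$

Hence (6) and (7) give $4\theta_0\|v\|^2\le\alpha(tD-X)^Tv$. It follows that

$$X^Tv\le t\|v\|-\frac{4\theta_0}{\alpha}\|v\|^2\le\frac{\alpha t^2}{16\theta_0}.$$

Thus the cost of the price movement to his existing position is quadratic in $t$, whatever that position is. Now $V'_j=((1-\alpha)Y+\alpha tD)^T(1_\omega-p^j)$, and

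$$Y^T(1_\omega-p^j)=V_j-X^Tv+(Y-X)^T(1_\omega-p^j).$$

The last term is at most $W_j$ in absolute value. Therefore

$$V'_j-V_j\ge\alpha t\,D^T(1_\omega-p^j)-\alpha V_j-\frac{\alpha t^2}{16\theta_0}-W_j.\tag{9}$$

The same identities and Lemma 1 show that $|V'_j-V_j|\le C_0\alpha$, where $C_0=2+2K+1/(2\theta_0)$.

*Step 2: marginal utilities.* Let $\beta_j=u'_j(V_j)$. Then $0\le\beta_j\le1+R$ and $\beta_jV_j\le V_j$. The function $h(x)=x-u_j(x)$ satisfies $h(0)=h'(0)=0$ and $0\le h''\le R$ almost everywhere. Integrating $h'h''$ from $0$ to $x$ gives $h'(x)^2\le2Rh(x)$. Consequently,

$$\frac1n\sum_jE|\beta_j-1|\le\Big(\frac{2R}{n}\sum_jE[V_j-u_j(V_j)]\Big)^{1/2}\le\sqrt{\frac{2R(\Theta+m)}{n}}.\tag{10}$$

*Step 3: the equilibrium conditions.* The deviation is not profitable, so

$$0\ge E[u_j(V'_j)-u_j(V_j)]\ge E[\beta_j(V'_j-V_j)]-RC_0^2\alpha^2/2.$$

Since $|D^T(1_\omega-p^j)|\le1$ and $\omega$ has conditional distribution $r$,

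$$E[\beta_jD^T(1_\omega-p^j)]\ge E\,\Pi(g_j;p^j,r)-E|\beta_j-1|.$$

Multiply (9) by $\beta_j$, take expectations, sum over $j$ and divide by $\alpha tn$. Using (10), we obtain

$$\frac1n\sum_jE\,\Pi(g_j;p^j,r)\le\frac{\Theta+m+(1+R)L}{tn}+\frac{(1+R)t}{16\theta_0}+\sqrt{\frac{2R(\Theta+m)}n}+\frac{RC_0^2\alpha}{2t}.$$

As $\alpha\searrow0$, we have $p^j\to p$ by Lemma 1(a). Since $g_j$ has finitely many types, fractions consistent with a price close enough to $p$ are also consistent with $p$. Hence $\liminf\Pi(g_j;p^j,r)\ge\Pi(g_j;p,r)$. As $|\Pi|\le1$, Fatou's lemma lets us replace $p^j$ by $p$ and drop the last term.

Finally, let $\xi=\sqrt{(\Theta+m+L)/(n\theta_0)}$. If $\xi\ge1$, the theorem is trivial. Otherwise take $t=\theta_0\xi$. The three remaining terms are at most $(1+R)\xi$ times $1$, $1/16$ and $1/\sqrt2$, respectively. Their sum is less than $\eta$. $\square$

By a *bidding rule* we will mean books $g_j(\sigma_j)$ of size at most 1 with arbitrary limit prices in $[0,1]$. No incentive condition is imposed on it. Rounding the limit prices down to $T$ lowers each $\phi_{g_j}$ by an amount between $0$ and $\tau$. Thus (5) and Theorem 1 show that every equilibrium and every bidding rule satisfy

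$$E[G(p)-G(r)]\le\eta+\tau,\qquad\text{where }G=\frac1n\sum_j\phi_{g_j}.\tag{11}$$

### 3.1 Comparison with Polls

A *poll* is an average $\bar h=\frac1n\sum_jh_j(\sigma_j)$ of reports $h_j(\sigma_j)\in[-H,H]^S$. The reports may be the traders' honest posteriors. They may also be weighted and debiased by a pollster who knows the joint distribution. The Brier score of a forecast $y$ is $E\|y-1_\omega\|_2^2$, and lower is better.

**THEOREM 2.** *Every equilibrium and every poll satisfy*

$$E\|p-1_\omega\|_2^2\le E\|\bar h-1_\omega\|_2^2-E\|p-\bar h\|_2^2+2S(2H+1)\eta+2\tau.$$

PROOF. Suppose first that $\tau>0$. For each state $i$, give trader $j$ a market order for $H+h_{j,i}$ units of $\{i\}$. Add an order for $\tau$ units of $\{i\}$ at each limit price $\tau,2\tau,\dots,1$. This book has size at most $S(2H+1)$. Under any fractions consistent with $p$, it buys $H+1+h_{j,i}-p_i+\zeta_i$ units of state $i$, where $0\le\zeta_i\le\tau$.

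Since $e^T(r-p)=0$, its price-taking profit is at least $(h_j-p)^T(r-p)-\tau$. Dividing the books by $S(2H+1)$ and applying Theorem 1 gives

$$E\,(\bar h-p)^T(1_\omega-p)=E\,(\bar h-p)^T(r-p)\le S(2H+1)\eta+\tau.$$

Now use the identity

$$2(\bar h-p)^T(1_\omega-p)=\|p-1_\omega\|_2^2+\|p-\bar h\|_2^2-\|\bar h-1_\omega\|_2^2.$$

If $T=[0,1]$, apply the same argument with arbitrarily fine grids. $\square$

Thus, up to the error terms, the market beats each poll by at least the mean squared distance between the two forecasts.

### 3.2 Comparison with Arbitrary Bidding Rules

Next, suppose that a planner could dictate how everyone bids. Given a bidding rule $g$ and $\delta\ge0$, let $p^{\delta,A}$ be the price vector for the book $\sum_jg_j$ together with one market order for $\delta n$ units of $A$. Define

$$\operatorname{err}_g(\delta)=E\max_A\|p^{\delta,A}-r\|.$$

In particular, $\operatorname{err}_g(0)$ is the error of the undisturbed rule.

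**THEOREM 3.** *For every equilibrium, every bidding rule $g$ and every $\delta>0$,*

$$E\|p-r\|\le\operatorname{err}_g(\delta)+\frac{\operatorname{err}_g(0)+\eta+\tau+2\Theta/n}{\delta}.$$

*In particular, consider a sequence of markets with $\eta,\tau\to0$. If there are bidding rules $g^n$ with*

$$\operatorname{err}_{g^n}(0)\to0\qquad\text{and}\qquad\lim_{\delta\searrow0}\ \limsup_{n\to\infty}\ \operatorname{err}_{g^n}(\delta)=0,$$

*then $E\|p-r\|\to0$ along every sequence of equilibria.*

PROOF. Fix a realization, and choose a nonempty proper set $A$ with $(p-r)(A)=\|p-r\|$. Let $\tilde p=p^{\delta,A}$ and $p^0=p^{0,A}$. The market order is filled completely, because $\tilde p(A)<1$. Applying (4) and (5) to the disturbed book, with $y=p$, gives

$$G(p)-G(\tilde p)\ge\delta\,(p-\tilde p)(A)-\Theta/n\ge\delta\big(\|p-r\|-\|\tilde p-r\|\big)-\Theta/n.$$

Applied to the undisturbed book with $y=\tilde p$, they give $G(\tilde p)-G(p^0)\ge-\Theta/n$. Since $G$ is 1-Lipschitz, $G(p^0)-G(r)\ge-\|p^0-r\|$. Add the three inequalities, take expectations and use (11). For the last assertion, note that $\Theta/n\le\eta^2$, and let first $n\to\infty$ and then $\delta\searrow0$. $\square$

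Section 4 shows that the condition on $\operatorname{err}_g(\delta)$ cannot be omitted for general information structures.

### 3.3 A Dichotomy for Finite Models

A *finite model* has a finite set of scenarios $z$, with probabilities $\nu_z>0$, and a finite signal set $\Gamma$. In scenario $z$, the signals are independent with common distribution $f_z$, and $r=r_z$. A scenario need not determine the state; it might describe the true strengths of the teams in a tournament. When the $f_z$ are distinct, the pooled posterior converges to $r_z$.

We call the model *elicitable* if there are books $g(\sigma)$, $\sigma\in\Gamma$, such that for every $z$ the function

$$G_z=\sum_{\sigma\in\Gamma}f_z(\sigma)\,\phi_{g(\sigma)}$$

has $r_z$ as its unique minimizer on $\Delta$. This is elicitability by a convex loss in the sense of [7, 10], restricted to the losses that limit orders can express. It plays the role that betweenness plays in [21], and it does not involve $n$, $\theta$ or the utilities.

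**THEOREM 4.** *Fix a finite model.*

*(a) If it is elicitable, then there is a constant $C$, depending only on the model, such that every equilibrium satisfies $E\|p-r\|\le C(\eta+\tau)$.*

*(b) If it is not elicitable, then there is a constant $c>0$, depending only on the model, such that without outside orders $E\|p-r\|\ge c$ for every $n$, every $\theta>0$ and every strategy profile. This holds even if the books may have any size and any limit prices.*

For part (b) we need a standard fourth-moment estimate.

**LEMMA 3.** *Let $U$ be a finite sum of independent, finitely valued random variables, each of whose values has probability at least $f_0$. Then $\Pr(U\le EU)\ge f_0/12$.*

PROOF. Center the summands $U_j$, and assume $EU^2>0$, since otherwise the claim is clear. We have $U_j^2\le EU_j^2/f_0$, so $EU_j^4\le(EU_j^2)^2/f_0$. Hence $EU^4\le(3/f_0)(EU^2)^2$, and Hölder's inequality gives

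$$(E|U|)^2\ge\frac{(EU^2)^3}{EU^4}\ge\frac{f_0}{3}EU^2.$$

On the other hand, $E|U|=2E(-U)_+\le2\sqrt{EU^2\,\Pr(U<0)}$. $\square$

PROOF OF THEOREM 4. (a) Scale the books $g(\sigma)$ by a common factor so that their sizes are at most 1. Each $G_z$ is convex and piecewise linear, with a unique minimizer on a polytope. Hence there is $\kappa>0$ such that

$$G_z(y)-G_z(r_z)\ge\kappa\|y-r_z\|\qquad\text{for all }z\text{ and all }y\in\Delta.\tag{12}$$

Use the bidding rule $g_j=g(\sigma_j)$. Then $G=\sum_\sigma\hat f(\sigma)\phi_{g(\sigma)}$, where $\hat f$ is the empirical distribution of the signals. In scenario $z$,

$$G(p)-G(r)\ge\kappa\|p-r\|-\sum_\sigma|\hat f(\sigma)-f_z(\sigma)|.$$

The last sum has mean at most $\sqrt{|\Gamma|/n}\le\sqrt{|\Gamma|}\,\eta$. The claim follows from (11).

(b) Let $\Lambda$ consist of $0$, $1$ and all the numbers $r_z(A)$. Let $\epsilon$ be one third of the smallest gap in $\Lambda$, and let $f_0$ be the smallest positive value of $f_z(\sigma)$. Put

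$$c=\frac{\epsilon f_0}{12}\min_z\nu_z.$$

Suppose that some profile has error less than $c$. We will show that the model is elicitable. By fixing the private randomization, we may assume that the profile is pure, with books $b_j(\sigma_j)$. Markov's inequality gives

$$\Pr\big(\|p-r_z\|<\epsilon\mid z\big)>1-f_0/12\qquad\text{for every }z.\tag{13}$$

*Step 1: accuracy implies linear inequalities.* For a book $q$ and $0<x<1$, let $N_A(q,x)$ be the total quantity on $A$ with limit price at least $x$, plus $\theta_i/x$ if $A=\{i\}$. This is nonincreasing in $x$ and affine in $q$. Fix $z$ and $y\in\Delta\setminus\{r_z\}$, put $v=y-r_z$, and define

$$\ell(q)=-\sum_{A:\,v(A)\ne0}v(A)\,N_A\big(q,\ r_z(A)+\epsilon\operatorname{sgn}v(A)\big).$$

The arguments lie in $(0,1)$, because $v(A)>0$ forces $r_z(A)<1$ and $v(A)<0$ forces $r_z(A)>0$.

We claim that $\ell(q)>0$ whenever the price vector of $q$ satisfies $\|p-r_z\|<\epsilon$. Let $F_A$ be the quantity filled on $A$, plus $\theta_i/p_i$ if $A=\{i\}$. By (3),

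$$F_A\ge N_A(q,r_z(A)+\epsilon)\ \text{ if }v(A)>0,\qquad F_A\le N_A(q,r_z(A)-\epsilon)\ \text{ if }v(A)<0.$$

The starting orders make these inequalities strict for singletons, and $v_i\neq0$ for some $i$. Thus $\ell(q)>-\sum_Av(A)F_A$. The right side is zero, since $\sum_AF_A1_A=Me$ by (2). This proves the claim.

*Step 2: averaging over traders.* Given $z$, the variable $\ell(\sum_jb_j(\sigma_j))$ is a constant plus a sum of the kind in Lemma 3. By (13) and Step 1, it is positive with probability greater than $1-f_0/12$. Its mean is therefore positive. With $q^\sigma=\sum_jb_j(\sigma)$, this says that

$$\sum_\sigma f_z(\sigma)\,\ell(q^\sigma)>0.\tag{14}$$

*Step 3: constructing the books.* For each $\sigma$ and $A$, define a step function on $(0,1)$ as follows. Between consecutive points $x<x'$ of $\Lambda$, it equals $N_A(q^\sigma,x+\epsilon)$ on the left half of the interval and $N_A(q^\sigma,x'-\epsilon)$ on the right half.

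This function is non-negative and nonincreasing, so it is the demand curve of finitely many orders on $A$. Namely, place at each jump an order whose quantity is the size of the jump, and add a market order for the final value. Let $g(\sigma)$ collect these orders over all $A$. These books do not depend on $z$ or $y$.

By construction, the directional derivative of $\phi_{g(\sigma)}$ at $r_z$ in the direction $v$ is $\ell(q^\sigma)$. By (14) and convexity, $G_z(y)>G_z(r_z)$. Since $z$ and $y$ were arbitrary, the model is elicitable. $\square$

Elicitability can be tested by linear programming. It asks that each $G_z$ have a positive derivative at $r_z$ in every nonzero feasible direction $v$. These derivatives involve only the one-sided limits of the demand curves at points of $\Lambda$. As in Step 3, we may therefore restrict the limit prices to $\Lambda$ and the midpoints of its gaps. The derivatives are then linear in the order quantities. They are also linear in $v$ on each of the pointed cones cut out by the hyperplanes $v(A)=0$. Checking the feasible extreme rays gives a finite system of strict linear inequalities.

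### 3.4 Vanishing Starting Orders

Positive starting orders are needed for these results. If $\theta=0$ and $m=0$, complementary slackness in (1) shows that the traders' total profit is $-s_\omega\le0$. A lone bidder cannot gain, so universal abstention is an equilibrium.

Very small starting orders are enough, however. Take $m=0$ and starting orders $\mu\theta$, with $\theta$ fixed and $\mu\le1$. Then $\eta=O((\mu n)^{-1/2})$, so $\mu$ may tend to zero provided that $\mu n\to\infty$.

Peters, So and Ye let $\mu\searrow0$ in a market of fixed size. We can treat that limit if participation is uncertain, an assumption also used in [6, 22]. Suppose that each trader is absent, and submits nothing, with probability $\delta\in(0,1/2]$, independently of everything else.

**PROPOSITION 2.** *In an elicitable finite model with uncertain participation and $m=0$, every equilibrium satisfies*

$$E\|p-r\|\le C\Big((1+R)\sqrt{\frac{\Theta}{n\theta_0}}+\tau\Big)+\frac1{\sqrt{\delta n}},$$

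*where $C$ depends only on the model. For starting orders $\mu\theta$, this bound is the same for all sufficiently small $\mu>0$.*

PROOF. Let $\xi=\sqrt{\Theta/(n\theta_0)}$. We may assume $\xi<1$, and we put $t=\theta_0\xi$. Let $p^{-j}$ be the price vector without trader $j$, and let $d_j=E\|p^{-j}-r\|$.

Take $g$ and $\kappa$ from (12). Let trader $j$ deviate to the book $tg(\sigma_j)$, with limit prices rounded down to $T$. By Lemma 1(a), he moves the prices at most $t/(4\theta_0)$ away from $p^{-j}$. Given $z$, his signal is independent of $p^{-j}$. By (5), (12) and $u_j(x)\ge x-Rx^2/2$, his expected utility when present is at least

$$t\Big(\kappa d_j-\tau-\frac{t}{4\theta_0}\Big)-\frac{Rt^2}{2}.$$

In equilibrium this is at most $EV_j/(1-\delta)$, and $\sum_jV_j\le\Theta$. Summing over $j$ gives $\frac\kappa n\sum_jd_j\le3(1+R)\xi+\tau$.

It remains to compare $d_j$ with $d=E\|p-r\|$, which we do by a bound on influence of the type in [2]. The variables

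$$\chi_j=\frac{\mathbf 1\{j\text{ is absent}\}-\delta}{\sqrt{\delta(1-\delta)}}$$

are orthonormal, and $E[\chi_j\|p-r\|]=\sqrt{\delta/(1-\delta)}\,(d_j-d)$. Bessel's inequality gives $\sum_j(d_j-d)^2\le1/\delta$. Hence $d\le\frac1n\sum_jd_j+(\delta n)^{-1/2}$. $\square$

## 4. SAMPLE APPLICATIONS

In this section $\theta$ and $R$ are fixed and $m=0$. We first identify two broad classes of models in which every equilibrium has error $O(n^{-1/2}+\tau)$.

**PROPOSITION 3.** *A finite model is elicitable in each of the following cases.*

*(a) The scenarios are the states, $r_z=1_z$, and the distributions $f_z$ are distinct.*

*(b) For each state $i$ there is a function $h_i$ on $\Gamma$ whose mean $\bar h_{z,i}$ under $f_z$ satisfies $\bar h_{z,i}>\bar h_{z',i}$ whenever $r_{z,i}>r_{z',i}$.*

PROOF. (a) Let $g(\sigma)$ contain a market order for $1+2f_i(\sigma)-\|f_i\|_2^2$ units of each state $i$. In scenario $z$ the mean quantity is $1+\|f_z\|_2^2-\|f_z-f_i\|_2^2$, which is largest exactly at $i=z$. Hence the affine function $G_z$ is minimized only at $1_z$.

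(b) By hypothesis, there is a nondecreasing step function $k_i$ that is below $\bar h_{z,i}$ just to the left of $r_{z,i}$ and above it just to the right, for every $z$. Let $g(\sigma)$ have the demand curve $B+h_i(\sigma)-k_i(x)$ on $\{i\}$, where the common constant $B$ makes all the curves non-negative. The derivative of $G_z$ at $r_z$ in a feasible direction $v\neq0$ is

$$\sum_{i:\,v_i\ne0}v_i\big(k_i(r_{z,i}\pm)-\bar h_{z,i}\big)>0,$$

where the one-sided limit is taken on the side given by the sign of $v_i$. $\square$

In case (a), the auction learns the state whenever an observer of all the signals could. Case (b) covers every model with linearly independent $f_z$, since we can then arrange $\bar h_{z,i}=r_{z,i}$. Linear independence holds generically when there are at least as many signal values as scenarios. Case (b) also covers two states with signals that increase strictly, in the sense of stochastic dominance, with $r_{z,1}$.

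*A model that no strategies can price.* Take two states, binary signals and three scenarios:

| Scenario | 1 | 2 | 3 |
|---|---|---|---|
| Probability of the high signal | 1/4 | 1/2 | 3/4 |
| Probability of state 1 | 0.2 | 0.8 | 0.3 |

The pooled signals identify the scenario in the limit. However, $G_2=(G_1+G_3)/2$ for any books. If $G_1$ and $G_3$ have the required unique minimizers, then both increase strictly for $p_1\ge0.3$. So $G_2$ is not minimized at $p_1=0.8$, and Theorem 4(b) applies.

*Correlated signals.* Suppose that each trader can guess a state from his signal. Assume only that, for some $\gamma>0$ and with probability tending to one, the true state receives at least $\gamma n$ more guesses than any other. Take $r=1_\omega$, and consider the rule that places a unit market order on one's guess. On that event, (2) shows that after a disturbance of size $\delta n<\gamma n$, each false state $i$ has price at most $\theta_i/((\gamma-\delta)n)$. Theorem 3 now shows that all equilibria reveal the state as $n\to\infty$ and $\tau\to0$.

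*A single insider.* Let $S=2$ and $\theta=(0.1,0.1)$, and let $r_1$ be $1/4$ or $3/4$ with equal probability. Trader 1 is risk neutral and observes $r$, and the others observe nothing. If he alone bids, for one unit of the likelier state at the limit price $3/4$, then $p=r$. Exact aggregation is thus feasible.

In an equilibrium, the price vector without him is independent of $r$, so the likelier state has mean price $1/2$. By Lemma 1(a), a market order for $1/20$ of a unit earns him at least $\frac1{20}(\frac34-\frac12-\frac18)=\frac1{160}$ in expectation. His expected equilibrium profit is at most $E\|p-r\|$. The error is therefore at least $1/160$ for every $n$, so Theorem 3 needs a robustness hypothesis.

## 5. DISCUSSION

Starting orders were introduced to select one price vector for a given book. Our results show that they also rule out uninformative equilibria in large markets whose information can be robustly expressed in limit orders. In a finite model, strategic behavior is never the obstacle to aggregation: if any strategies drive the error to zero, then all equilibria do so as the market grows and the tick shrinks.

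Several restrictions remain. The constant $L$ grows at least exponentially with $S$, and we have not shown that the rate $n^{-1/2}$ is optimal. Our proof of Theorem 1 uses both the quantity limit and the pro rata rule. We have proved existence of equilibrium only for finite sets of signals and limit prices. The strategic traders have no hedging motives or differences in priors, and such motives enter only through the outside book. Prices under heterogeneous beliefs raise different issues [12].

Two questions seem most worthwhile. The first is whether Proposition 2 holds without uncertain participation. The second concerns the choice of claims. By Proposition 3(a), a finite model with distinct signal distributions becomes elicitable if the claims can be written on the scenarios themselves. It would be useful to know how to find the smallest refinement of the state space that makes a given model elicitable.

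## 6. REFERENCES

[1] S. Agrawal, E. Delage, M. Peters, Z. Wang, and Y. Ye. A unified framework for dynamic pari-mutuel information market design. In *Proc. ACM EC*, 2009.

[2] N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92, 2000.

[3] P. Barelli, S. Bhattacharya, and L. Siga. Full information equivalence in large elections. *Econometrica*, 90, 2022.

[4] J. Berg, F. Nelson, and T. Rietz. Prediction market accuracy in the long run. *International Journal of Forecasting*, 24, 2008.

[5] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

[6] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis. The price of anarchy in large games. In *Proc. ACM STOC*, 2016.

[7] J. Finocchiaro and R. Frongillo. Convex elicitation of continuous properties. In *Proc. NeurIPS*, 2018.

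[8] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3, 1952.

[9] N. S. Lambert, M. Ostrovsky, and M. Panov. Strategic trading in informationally complex environments. *Econometrica*, 86, 2018.

[10] N. S. Lambert, D. M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. In *Proc. ACM EC*, 2008.

[11] J. Lange and N. Economides. A parimutuel market microstructure for contingent claims. *European Financial Management*, 11, 2005.

[12] C. F. Manski. Interpreting the predictions of prediction markets. *Economics Letters*, 91, 2006.

[13] A. McLennan. Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents. *American Political Science Review*, 92, 1998.

[14] P. Milgrom and N. Stokey. Information, trade and common knowledge. *Journal of Economic Theory*, 26, 1982.

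[15] M. Ostrovsky. Information aggregation in dynamic markets with strategic traders. *Econometrica*, 80, 2012.

[16] M. Ottaviani and P. N. Sørensen. Surprised by the parimutuel odds? *American Economic Review*, 99, 2009.

[17] W. Pesendorfer and J. M. Swinkels. The loser's curse and information aggregation in common value auctions. *Econometrica*, 65, 1997.

[18] M. Peters, A. M.-C. So, and Y. Ye. A convex parimutuel formulation for contingent claim markets. Manuscript, Stanford University.

[19] P. J. Reny and M. Perry. Toward a strategic foundation for rational expectations equilibrium. *Econometrica*, 74, 2006.

[20] T. Roughgarden and F. Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. *Journal of Economic Theory*, 156, 2015.

[21] L. Siga and M. Mihm. Information aggregation in competitive markets. *Theoretical Economics*, 16, 2021.

[22] J. M. Swinkels. Efficiency of large private value auctions. *Econometrica*, 69, 2001.
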